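\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,lined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dep}{\operatorname{depth}}

\title{Optimal Parallel Galton--Watson Processes\\ under Limited Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast $p$ processors can unfold a Galton--Watson tree when their communication is limited. The tree is conditioned to have $n$ nodes, and its offspring law is critical, with positive variance and an exponential moment. A processor can reach a node only from its parent or by communication. With $r$ rounds separated by barriers, the best possible speed-up is of order $\min\{\sqrt n,\,r\ln(1+p/r)\}$. With $M$ messages of arbitrary length, it is of order $\min\{\sqrt n,\,p,\,\sqrt M+\ln(1+p)\}$. When $p/r\to\infty$ and $r\ln(p/r)=o(\sqrt n)$, we solve the problem in distribution: the best probability of meeting a deadline converges to a Theta law, on the time scale $(\sqrt2-1)^2\zeta(1/2)^2\,n/(r\ln(p/r))$, whatever the offspring law. In this regime, independent random depth-first searches followed by a short breadth-first search are asymptotically optimal. The lower bounds hold for every algorithm of the model, including those that duplicate work.
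\end{abstract}

\section{Introduction}

A simulated population, a cascade of particles and the search tree of a backtracking program are all discovered in the same way: the children of an individual become known only when that individual has been processed. Different branches can go to different processors. In a critical process, however, most branches die quickly and a few carry nearly all the work, and one cannot tell in advance which ones. Work must therefore be handed over repeatedly, and each handover costs much more than the processing of a node.

Bodini, Coti and David~\cite{BCD} proposed a parallel algorithm for the critical binary process, in which a thread is spawned whenever enough pending nodes have accumulated. For thresholds 1 and 2, with unlimited processors and free spawns, they showed that the time needed for a tree of size $n$ is of order $\sqrt n$ and follows a Theta law. They also found that the threads are very short, and they pointed out that their model ignores the cost of creating them. This leaves a basic question. Is such fine granularity a weakness of one algorithm, or is it forced by the process? More generally, what is the best running time for a given amount of communication?

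Earlier results concern either worst-case trees or particular algorithms. A tree with $n$ nodes, height $H$ and bounded degree can be visited in time $O(n/p+H)$~\cite{KZ,PPSV}, and work stealing does so with $O(pH)$ expected steals~\cite{BL}. Wu and Kung~\cite{WK} proved worst-case lower bounds of order $pH$ on the number of nodes that change processor in an efficient schedule. For conditioned Galton--Watson trees, the closest work is by Avis and Devroye~\cite{AD}, who found the asymptotic number of restarts of a depth-first search with a fixed budget. Search without coordination has been analyzed for a list of boxes~\cite{FKR}. In collective tree exploration~\cite{FGKP,CM}, the agents pay for travelling along edges, which is a different cost. We know of no earlier lower bound that relates time to communication for all algorithms on Galton--Watson trees.

In this paper we answer the question for every critical offspring law with positive variance and an exponential moment. Call speed-up the ratio of $n$ to the running time. We prove that the optimal speed-up is of order
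\[
\min\{\sqrt n,\ r\ln(1+p/r)\}\quad\text{with $r$ rounds,}\qquad
\min\{\sqrt n,\ p,\ \sqrt M+\ln(1+p)\}\quad\text{with $M$ messages.}
\]
Processors that never communicate thus gain at most a factor of order $\ln p$. For large $p\le\sqrt n$, a linear speed-up takes order $p$ rounds, or order $p^2$ messages, whatever the size of the tree. A running time $O(\sqrt n)$ requires order $n$ messages, so the fine granularity observed in~\cite{BCD} cannot be avoided.

Our main theorem is sharper. Put
\[
\eta=\sum_{k\ge1}\frac{(-1)^{k-1}}{\sqrt k}=(1-\sqrt2)\,\zeta(1/2)=0.6048\ldots,
\qquad
\Theta(y)=\sum_{k\in\mathbb Z}(1-2k^2y)\,e^{-k^2y}.
\]
If $p/r\to\infty$ and $r\ln(p/r)=o(\sqrt n)$, then the best probability of finishing in $r$ rounds and in time $y\,\eta^2n/(r\ln(p/r))$ tends to $\Theta(y)$. From this we also derive the optimal time when each barrier has a cost, in a corresponding range of parameters. The algorithm is simple: many processors run depth-first searches from the same nodes, in independent random orders. This idea is used in practice in model checking~\cite{DEPP,HJG}. Our contribution is its analysis, and an inequality (Lemma~\ref{lem:key}) which shows that no other way of searching does better.

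All these results assume that the tree is revealed from parents to children. This is the case in~\cite{BCD,AD}, and whenever a node carries a state computed from that of its parent. They do not restrict samplers that only reproduce the law of the tree by a global construction, such as~\cite{Dev}.

The paper has three further sections. Section~\ref{sec:alg} gives the model and the algorithms. Section~\ref{sec:an} contains the theorems and their proofs. Section~\ref{sec:impl} discusses what an implementation needs.

\section{Algorithms}\label{sec:alg}

Throughout, $\xi$ is a fixed offspring variable with mean $1$ and variance $\sigma^2>0$, whose generating function $f$ has radius of convergence greater than $1$. This covers uniform binary, Motzkin, plane and Cayley trees. We write $\T$ for the Galton--Watson tree, $H$ for its height, and $\PP_n$ for its law conditioned on $|\T|=n$. Only sizes $n$ of positive probability are considered. The subtree rooted at $v$ is $\T_v$, and $s_v=|\T_v|$.

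\subsection{The model}

There are $p$ processors, and at first each of them holds the root. In one step, each processor may \emph{open} one node that it holds. It then learns the number of children of this node, and holds them too. Several processors may open the same node, and they get the same answer. The choices of a processor depend only on what it has learned, on the time, on the parameters (including $n$), and on random bits, which may be shared. All other computation is free. The algorithm \emph{finishes} when every node has been opened at least once.

We measure communication in two ways.
\begin{itemize}
\item At a \emph{barrier}, all processors pool their nodes and their knowledge. An algorithm with $r$ \emph{rounds} uses at most $r-1$ barriers.
\item A \emph{message} gives one processor all the nodes and all the knowledge of the others.
\end{itemize}
Barriers and messages occur between steps and take no time, except in Section~\ref{sec:cost}. They may be triggered by a referee who sees everything opened so far. These generous conventions strengthen the lower bounds. Our algorithms only use barriers at fixed times.

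Any algorithm needs at least $\max(n/p,H)$ steps. If the tree were known in advance, $\lceil n/p\rceil+H$ steps would suffice without communication: each processor would walk down to its own block of the preorder and open it. So the difficulty comes entirely from not knowing the tree.

\subsection{Redundant depth-first searches}

The \emph{frontier} is the set of unopened nodes whose parent has been opened. Initially it consists of the root. The obvious way to use a round is to share the frontier among the processors. When rounds are long, most shares die out early and their processors stay idle. We instead give each share to many processors, and let chance send them into different parts of it (Algorithms~\ref{alg:dfs} and~\ref{alg:par}).

\begin{algorithm}[ht]
\KwData{a set $A$ of nodes, a budget $W$}
Push the nodes of $A$ on an empty stack, in uniformly random order\;
\While{the stack is not empty and fewer than $W$ nodes have been opened}{
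  Pop a node and open it\;
  Push its children, in uniformly random order\;
}
\caption{RandomDFS\label{alg:dfs}}
\end{algorithm}

\begin{algorithm}[ht]
\KwData{$p$ processors, a number $r$ of rounds, a budget $W$, a group size $m$}
\For{$j=1,\dots,r$}{
  Cut the frontier $F$, from left to right, into $N=\lceil |F|/m\rceil$ groups of at most $m$ nodes\;
  Assign $\lfloor p/N\rfloor$ processors to each group\;
  Each of them runs RandomDFS on its group, with budget $W$ and fresh private random bits\;
  \lIf{$j<r$}{perform a barrier, and stop if the frontier is empty}
}
\caption{RedundantGaltonWatson\label{alg:par}}
\end{algorithm}

\subsection{Hybrid algorithm}

Random searches may overlook a few small subtrees. The \emph{hybrid algorithm} removes them without a further barrier. For $p>r$, given a deadline $t$ and a small $\delta>0$, it runs Algorithm~\ref{alg:par} with
\[
W=\Big\lfloor\frac{t}{(1+\delta)r}\Big\rfloor,\qquad m=\Big\lceil\sqrt{W/\ln(p/r)}\,\Big\rceil .
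\]
Each processor then turns its remaining stack into a queue, and continues breadth-first for $\lfloor\delta W\rfloor$ steps. The total time is at most $t$.

\section{Complexity Analysis}\label{sec:an}

The running time is governed by the progress made along one long branch. We first reduce the problem to an infinite tree with a distinguished branch, and bound the progress of a single processor along it. We then study in turn the time with $r$ rounds, the time when barriers have a cost, the speed-up for all $p$ and $r$, and the number of messages. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\xi$ and on quantities declared fixed. The symbols $O_P$ and $o_P$ denote bounds in probability.

\subsection{Reduction to an infinite tree}

We use four classical facts.
\begin{enumerate}
\item[(F1)] If $d$ is the span of $\xi$, then $\PP(|\T|=j)\sim d\,j^{-3/2}/(\sigma\sqrt{2\pi})$ along $j\equiv1\pmod d$, and other sizes are impossible. A forest of $z$ independent copies of $\T$ has $j$ nodes with probability at most $Czj^{-3/2}$. See~\cite[Section 2]{ADJ}.
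\item[(F2)] Under $\PP_n$, the sequence of depths in preorder, rescaled by $n$ in time and $\sqrt n$ in space, converges in law for the uniform norm to $2/\sigma$ times a Brownian excursion~\cite{Ald,MM}. In particular $\PP_n(H\le\sqrt{2yn}/\sigma)\to\Theta(y)$, where $\Theta$ is a continuous distribution function on $(0,\infty)$~\cite{FO}.
\item[(F3)] Under $\PP_n$, each of the height and the width exceeds $u$ with probability at most $Ce^{-cu^2/n}$~\cite[Theorems 1.1 and 1.2]{ADJ}.
\item[(F4)] Without conditioning, $\PP(H\ge k)\le C/k$ (Kolmogorov's estimate, see~\cite{LPP}).
\end{enumerate}
Let $\phi$ be piecewise continuous, with $|\phi(u)|\le C\min(u,1)$. By (F1) and a Riemann sum,
\begin{equation}\label{eq:riem}
\EE\,\phi(\theta|\T|)=\frac{\sqrt\theta}{\sigma\sqrt{2\pi}}\Big(\int_0^\infty\phi(u)\,u^{-3/2}\,du+o(1)\Big)\qquad(\theta\to0).
\end{equation}
Two functions will matter:
\[
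\phi_1(u)=\frac{u}{1+e^u},\qquad \phi_2(u)=\ln\frac{2}{1+e^{-u}}.
\]
For $\phi_1$, the integral is the classical $\int_0^\infty u^{-1/2}(1+e^u)^{-1}du=\sqrt\pi\,\eta$. For $\phi_2$, an integration by parts gives twice this value. Hence
\begin{equation}\label{eq:mu}
\sigma^2\,\EE\,\phi_1(\theta|\T|)\sim\mu,\qquad
\sigma^2\,\EE\,\phi_2(\theta|\T|)\sim2\mu,\qquad
\text{where }\mu=\sigma\eta\sqrt{\theta/2}.
\end{equation}

\emph{Kesten's tree}~\cite{Kes,LPP} has an infinite branch $v_0,v_1,\dots$, called the \emph{spine}. A spine node has $j$ children with probability $j\,\PP(\xi=j)$. A uniformly chosen child continues the spine, and the others are roots of independent copies of $\T$. For $i\ge1$, \emph{level $i$} consists of the siblings of $v_i$ together with their subtrees. The levels are independent and identically distributed. The number of siblings in a level has generating function $f'$ and mean $\sigma^2$.

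A \emph{Kesten forest} with $z$ roots has Kesten's tree at a uniformly chosen root, and independent copies of $\T$ at the others. We write $\hP$ and $\hE$ for these laws. Suppose that $\Phi(v)\ge0$ depends only on $v$ and on the forest deprived of the strict descendants of $v$. The many-to-one formula states that
\begin{equation}\label{eq:mto}
\EE\sum_{\dep(v)=k}\Phi(v)=z\,\hE\,\Phi(v_k),
\end{equation}
where the left side refers to $z$ independent copies of $\T$.

A \emph{search} of a forest opens distinct nodes one at a time, each of them a root or a child of a node already opened. Its choices, including the decision to stop, depend only on earlier answers and on independent random bits. It is not told where the spine is. Its \emph{history} consists of the answers and bits used so far. A parallel algorithm induces a search, by listing the nodes in the order in which they are first opened and breaking ties by processor number.

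\begin{lemma}\label{lem:spine}
Consider a search of a single tree.
\begin{enumerate}
\item[(a)] Under $\hP$, given the history at a finite stopping time, the subtrees rooted at the frontier form a Kesten forest.
\item[(b)] Suppose that the search first opens all nodes of depth less than $k$. The $\hP$-probability that the frontier has fewer than $z$ nodes, then or at some later time, is at most $Cz/k$.
\item[(c)] If $A$ is an event determined by the history at a stopping time and $b>0$, then
\[
\PP_n(A,\text{ and more than $b$ nodes are unopened at that time})\le C(n/b)^{3/2}\,\hP(A).
\]
\item[(d)] The $\PP_n$-probability that the frontier ever has more than $z$ nodes is at most $Ce^{-cz^2/n}$.
\item[(e)] Fix $0<a<a'$, put $h=\lfloor a\sqrt n\rfloor$, and let the search depend on $n$. If $\hP(v_h\text{ is opened})\to0$, then $\PP_n(\text{all nodes are opened and }H>a'\sqrt n)\to0$.
\end{enumerate}
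\end{lemma}

\begin{proof}
Condition on the random bits. Let $\mathcal H$ be a history with answers $d_1,\dots,d_j$ and with $Z\ge1$ frontier nodes. Its probability for $\T$ is $\PP(\mathcal H)=\prod_i\PP(\xi=d_i)$. A spine node has $d$ children, with a prescribed one on the spine, with probability $\PP(\xi=d)$. So for each frontier node $u$, the $\hP$-probability of seeing $\mathcal H$ with the spine through $u$ is also $\PP(\mathcal H)$. On this event the subtrees at the frontier are independent and untouched. This proves (a), and gives $\hP(\mathcal H)=Z\,\PP(\mathcal H)$.

If $Z'$ is the size of the frontier after one more opening, then $\hE[1/Z'\mid\mathcal H]=\PP(Z'>0\mid\mathcal H)/Z\le1/Z$. So $1/Z$ is a supermartingale. Once the nodes of depth less than $k$ have been opened, its mean is $\PP(H\ge k)$. The maximal inequality and (F4) give (b).

By (F1), $\PP_n(\mathcal H)\le C\,\PP(\mathcal H)\,Z\,(n-j)^{-3/2}n^{3/2}$. Summing over the histories in $A$ with $n-j>b$ gives (c).

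For (d), extend the search so that it opens every node. Under $\PP_n$, its answers are distributed as independent copies of $\xi$, conditioned on $1+\sum_{i\le j}(d_i-1)$ first vanishing at $j=n$. The sequence of frontier sizes therefore has the same law for every search. For breadth-first search it is bounded by twice the width, and (F3) applies.

For (e), fix $\beta>0$. Whether $v$ is opened does not depend on $\T_v$. Given the rest of the tree, the condition $|\T|=n$ prescribes the value of $s_v$. So \eqref{eq:mto} and (F1) give
\[
\PP_n(\text{some opened node $v$ of depth $h$ has }s_v\ge\beta n)\le C\beta^{-3/2}\,\hP(v_h\text{ is opened})\to0.
\]
If $H>a'\sqrt n$ and all nodes of depth $h$ have $s_v<\beta n$, then the depth varies by at least $(a'-a)\sqrt n$ within $\beta n$ consecutive nodes of the preorder. By (F2), the upper limit of the probability of this event tends to $0$ with $\beta$.
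\end{proof}

\subsection{Progress of a single processor}

For a search of a forest, let $\tau(v)$ be the number of nodes opened before $v$, with $\tau(v)=\infty$ if $v$ is never opened. Let $0<\theta\le1$ and $x=e^{-\theta}$, and put $R(v)=\sum_{u\in\T_v}x^{\tau(u)}$. The strict descendants of $v$ can only be opened after $v$, and at distinct times. Therefore
\begin{equation}\label{eq:R}
R(v)\le x^{\tau(v)}\,(1+x+\dots+x^{s_v-1}).
\end{equation}
A first consequence is that $d$ steps rarely lead much deeper than $\sqrt d$.

\begin{lemma}\label{lem:rough}
For any search of a Kesten forest with $z$ roots, let $X(d)$ be the number of spine nodes among the first $d$ opened nodes. For all integers $d\ge1$ and $\ell\ge0$,
\[
\hE\,(X(d)-\ell)_+\le\frac dz\,e^{-c\ell^2/d}.
\]
\end{lemma}

\begin{proof}
Stop the search after $d$ openings, and run it on $z$ independent copies of $\T$. Put $a_k=\EE\sum_{\dep(v)=k}x^{\tau(v)}$ and $A_k=\sum_{j\ge k}a_j$, so that $A_0\le d$. Since $\T_v$ is independent of $\tau(v)$, \eqref{eq:R} and \eqref{eq:riem} give
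\[
A_k=\EE\sum_{\dep(v)=k}R(v)\le a_k\,\frac{\EE[1-x^{|\T|}]}{1-x}\le\frac{a_k}{c_0\sqrt\theta}
\]
for a constant $c_0\in(0,1]$. Thus $A_{k+1}=A_k-a_k\le(1-c_0\sqrt\theta)A_k$. By \eqref{eq:mto},
\[
z\,e^{-\theta d}\,\hE\,(X(d)-\ell)_+\le A_\ell\le d\,e^{-c_0\ell\sqrt\theta}.
\]
For $1\le\ell\le d$, take $\sqrt\theta=c_0\ell/(2d)$. For $\ell=0$, let $\theta\to0$. For $\ell>d$ there is nothing to prove.
\end{proof}

This bound averages over the forest, and so it gives credit for rare forests in which the spine is easy to follow. To get the exact constant, we compare the search with RandomDFS on the same tree. In a binary tree, RandomDFS visits a given sibling of the path to $v$ before $v$ with probability $1/2$. A sibling whose subtree has $s$ nodes thus contributes a factor $(1+x^s)/2$ to the mean of $x^{\tau(v)}$. We weight each node by almost the inverse of the product of these factors. For any offspring law and a fixed $\delta\in(0,1)$, put
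\[
g(s)=\frac{2}{1+x^s},\qquad w(v)=\prod_u g(s_u)^{1-\delta},
\]
where $u$ ranges over the siblings of $v$ and the siblings of its ancestors. Roots are not counted as siblings of each other. The next proof is in the spirit of Weber's charging argument for the Gittins index~\cite{Web}.

\begin{lemma}\label{lem:key}
There is $\theta_0=\theta_0(\xi,\delta)>0$ such that, for $\theta\le\theta_0$, every search of a Kesten forest with $z$ roots satisfies
\[
\hE\sum_{k\ge0}w(v_k)\,x^{\tau(v_k)}\le\frac{8}{\delta\theta z}.
\]
\end{lemma}

\begin{proof}
We work with $z$ independent copies of $\T$. The function $g$ increases from $g(0)=1$ to $2$. It satisfies $g(s+s')\le g(s)g(s')$, since this inequality is equivalent to $(1-x^s)(1-x^{s'})\ge0$. Define
\[
\Pi_v=\prod_{u\text{ child of }v}g(s_u),\qquad
\Delta_v=\Pi_v-g(s_v-1)\ge0,\qquad
\rho_k=\sum_{\dep(v)=k}w(v)\,g(s_v)\,R(v).
\]
We show that $\EE\rho_k$ decreases at a controlled rate. If $u$ is a child of $v$, the weighted inequality of arithmetic and geometric means gives
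\[
\frac{w(u)\,g(s_u)}{w(v)}=\Pi_v^{1-\delta}g(s_u)^\delta
\le(1-\delta)\Pi_v+\delta\,g(s_v-1)\le g(s_v)+(1-\delta)\Delta_v .
\]
The sum of $R(u)$ over the children of $v$ is $R(v)-x^{\tau(v)}$. Using \eqref{eq:R}, $\Delta_v\ge0$ and $g\ge1$, we obtain
\begin{equation}\label{eq:drift}
\rho_{k+1}-\rho_k\le\sum_{\dep(v)=k}w(v)\,x^{\tau(v)}
\Big[(1-\delta)\frac{x}{1-x}\,\Delta_v\,(1-x^{s_v-1})-1\Big].
\end{equation}
The bracket is a function of $\T_v$ alone, whereas $w(v)x^{\tau(v)}$ does not depend on $\T_v$. It remains to compute the mean of the bracket, in which the search plays no part.

Let $\varepsilon=\EE\,g(|\T|)-1$. By \eqref{eq:riem}, $\varepsilon=O(\sqrt\theta)$. The identity $x^sg(s)=2-g(s)$ gives
\[
\Delta_v\,(1-x^{s_v-1})=\prod_u g(s_u)-\prod_u\big(2-g(s_u)\big)-2\big(g(s_v-1)-1\big),
\]
with products over the children of $v$. The difference of the two products has mean $f(1+\varepsilon)-f(1-\varepsilon)=2\varepsilon+O(\varepsilon^3)$. Moreover, since $(1+x^s)^2\ge4x^s$,
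\[
g(s)-g(s-1)=\frac{2x^{s-1}(1-x)}{(1+x^s)(1+x^{s-1})}\le\frac{1-x}{2x}.
\]
So $2(g(s_v-1)-1)$ has mean at least $2\varepsilon-(1-x)/x$, and
\[
\EE\big[\Delta_v(1-x^{s_v-1})\big]\le\frac{1-x}{x}+O(\theta^{3/2}).
\]
The bracket in \eqref{eq:drift} therefore has mean at most $-\delta+O(\sqrt\theta)$, which is at most $-\delta/2$ for small $\theta$. Now $\rho_0\le2/(1-x)\le4/\theta$. By induction all the $\EE\rho_k$ are finite, and summing \eqref{eq:drift} over $k$ gives
\[
\frac\delta2\;\EE\sum_v w(v)\,x^{\tau(v)}\le\frac4\theta .
\]
We conclude with \eqref{eq:mto}.
\end{proof}

In the other direction, we need the probability that RandomDFS follows the spine in a typical forest. We use an exponential change of measure, as in Cram\'er's theorem, applied to the random orders only.

\begin{lemma}\label{lem:dfs}
Fix $\delta\in(0,1)$. Let $L\to\infty$ and $\theta=L/W\to0$, and put $\ell=\lfloor(1-\delta)L/\mu\rfloor$. Take a Kesten forest with at most $\lceil\theta^{-1/2}\rceil$ roots. Eventually, outside a set of forests of probability at most $e^{-cL}$, RandomDFS started from the roots with budget $W$ opens $v_\ell$ with probability at least $\frac12e^{-(1-\delta/2)L}$.
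\end{lemma}

\begin{proof}
Let level $0$ consist of the roots other than $v_0$, which we treat here as its siblings. Fix a small $\beta>0$. Call a sibling $u$ \emph{big} if $\theta s_u>\beta$, and \emph{small} otherwise. Let $N_i$ be the number of big siblings of $v_i$. Given the forest, define a new law $Q$ for the visiting orders, independently at the levels $0,\dots,\ell$.
\begin{itemize}
\item If $i\ge1$ and $N_i=1$, the big sibling $u$ is visited before $v_i$ with probability $1/(1+e^{\theta s_u})$.
\item In all other cases, $v_i$ is visited before all its big siblings.
\end{itemize}
Subject to these choices the orders are uniform, and all other orders keep their law.

Let $J_i=\theta s_u$ if a big sibling $u$ is visited before $v_i$, and $J_i=0$ otherwise. The logarithm of the likelihood ratio of $Q$ to the uniform law at level $i$ is $I_i=\phi_2(\theta s_u)-J_i$ in the first case, and $I_i=\ln(1+N_i)$ in the second. Put
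\[
Y_i=\theta+J_i+\sum_{u\text{ small sibling of }v_i}\theta s_u .
\]
Under $Q$, the node $v_\ell$ is opened within the budget whenever $\sum_{i=0}^\ell Y_i\le\theta W=L$.

Now average over both the forest and $Q$. The pairs $(Y_i,I_i)$ are independent, and identically distributed for $i\ge1$. For such $i$, \eqref{eq:riem} and \eqref{eq:mu} give
\begin{align*}
\EE Y_i&\le\theta+\sigma^2\,\EE\,\phi_1(\theta|\T|)+\sigma^2\,\EE\big[\theta|\T|;\,\theta|\T|\le\beta\big]=\big(1+O(\sqrt\beta)+o(1)\big)\mu,\\
\EE I_i&\le\sigma^2\,\EE\,(\phi_2-\phi_1)(\theta|\T|)+\EE[N_i(N_i-1)]=(1+o(1))\,\mu .
\end{align*}
In the second line we used that $\phi_2-\phi_1$ is nonnegative, being a relative entropy, and that $\EE[N_i(N_i-1)]=O(\theta)$ for fixed $\beta$.

Both $Y_i$ and $|I_i|$ are at most $U_i=Y_i+N_i$. Given the forest, $e^{J_i}$ has mean at most $2$ if $N_i=1$, and equals $1$ otherwise. So the conditional mean of $e^{U_i}$ is at most $e^\theta\prod_u\psi(\theta s_u)$, where the product is over the siblings, $\psi(s)=e^s$ for $s\le\beta$, and $\psi(s)=e^2$ for $s>\beta$. By \eqref{eq:riem}, $\EE\,\psi(\theta|\T|)=1+O(\sqrt\theta)$. Hence $\EE e^{U_0}=O(1)$, and for $i\ge1$,
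\[
\EE e^{U_i}\le e^\theta f'\big(1+O(\sqrt\theta)\big)=1+O(\mu).
\]
Let $V_i$ stand for either $Y_i$ or $I_i$. Choose first $\beta$ and then $\kappa\in(0,1]$ small enough. Expanding the exponential, we eventually have, for $i\ge1$,
\[
\EE e^{\kappa V_i}\le1+\kappa\,\EE V_i+\kappa^2\,\EE[e^{U_i}-1]\le e^{\kappa(1+\delta/4)\mu}.
\]
Markov's inequality then shows that $\sum_{i=0}^\ell V_i>(1-\delta/2)L$ has probability at most $Ce^{-\kappa\delta L/4}$.

Let $A$ be the event that $\sum Y_i$ and $\sum I_i$ are both at most $(1-\delta/2)L$. By Markov's inequality again, $Q(A)\ge1/2$ outside a set of forests of probability at most $e^{-cL}$. For the remaining forests, the probability of opening $v_\ell$ with uniform orders is at least $\EE_Q[e^{-\sum I_i};A]\ge\frac12e^{-(1-\delta/2)L}$.
\end{proof}

\subsection{Time complexity with $r$ rounds}

In this subsection $p$, $r$ and the deadline $t$ depend on $n$, the number $y>0$ is fixed, and
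\begin{equation}\label{eq:regime}
L=\ln(p/r)\to\infty,\qquad rL=o(\sqrt n),\qquad t\sim y\,\frac{\eta^2n}{rL}.
\end{equation}
We show that the deadline can be met essentially when the height is below $\sqrt{2yn}/\sigma$, and only then.

\subsubsection{Lower bound}

\begin{proposition}\label{prop:low}
Assume \eqref{eq:regime} and fix $y'>y$. For any algorithms with $p$ processors and $r$ rounds,
\[
\PP_n\big(\text{the algorithm finishes within $t$ steps, and }H>\sqrt{2y'n}/\sigma\big)\to0 .
\]
\end{proposition}

\begin{proof}
Fix $a<\sqrt{2y'}/\sigma$ and $\delta\in(0,1)$ such that $(1-\delta)^2a>\sqrt{2y}/\sigma$. Put
\[
h=\lfloor a\sqrt n\rfloor,\qquad k_0=\lceil\delta h\rceil,\qquad\theta=rL/t,\qquad m=\lceil\theta^{-1/2}\rceil .
\]
Then $\sqrt{\theta n}$ is of order $rL$, so $\theta\to0$, and $\mu\sqrt n\sim\sigma rL/\sqrt{2y}$. Run the algorithm for $t$ steps on Kesten's tree. By Lemma~\ref{lem:spine}(e), it suffices to show that $v_h$ is opened with probability $o(1)$.

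\emph{The weight of the spine.} Let $G_i$ be the sum of $\ln g(s_u)=\phi_2(\theta s_u)$ over the siblings $u$ of $v_i$, and let $G(k,k')=\sum_{k<i\le k'}G_i$. The $G_i$ are independent and identically distributed. By \eqref{eq:mu} and \eqref{eq:riem}, $\hE G_i\sim2\mu$ and $\hE G_i^2=O(\sqrt\theta)$. So $G(k_0,h)$ has variance $O(rL)$, and Chebyshev's inequality gives
\begin{equation}\label{eq:need}
(1-\delta)\,G(k_0,h)=\Big(\frac{2(1-\delta)^2a\sigma}{\sqrt{2y}}+o_P(1)\Big)rL .
\end{equation}
The constant on the right is greater than $2$. We now show that the algorithm cannot cover more than $(2+o_P(1))rL$.

\emph{One round.} Consider the search that first opens all nodes of depth less than $k_0$ and then follows the algorithm. By Lemma~\ref{lem:spine}(b), with probability $1-O(1/L)$ its frontier never has fewer than $\sqrt n/L$ nodes after this first stage. Call this event $\mathcal E$. Let $W_j$ be the length of round $j$. We add empty rounds if fewer than $r$ are used, and we have $\sum_jW_j\le t$. Let $k_j$ be the minimum of $h$ and the depth of the spine node in the frontier at the end of round $j$.

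Condition on the history at the start of round $j$. By Lemma~\ref{lem:spine}(a), the frontier carries a Kesten forest. Imagine that processor $i$ continues with no further barrier. If we ignore its repeated openings and its openings outside this forest, it performs a search of the forest. Let $\tau_i$ be the function $\tau$ of this search. The actual work of the processor in the round is an initial part of it, however the round is ended. Put
\[
V_j=\frac1m\sum_{i=1}^p\ \sum_{k\ge k_{j-1}}\exp\big((1-\delta)\,G(k_{j-1},k)-\theta\,\tau_i(v_k)\big),
\]
except that $V_j=0$ if $k_{j-1}=h$ or if the round starts with fewer than $\sqrt n/L$ frontier nodes. Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:V}
\hE V_j\le\frac{8pL}{\delta\theta m\sqrt n}=O(p/r)=O(e^L).
\end{equation}

Suppose that $\mathcal E$ holds and that $k_j-k_{j-1}\ge m$. Some processor opened $v_{k_j-1}$ during round $j$. It received nothing during the round, so it opened all of $v_{k_{j-1}},\dots,v_{k_j-1}$ itself, within $W_j$ steps. Keeping only the last $m$ of these terms in $V_j$, we get
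\begin{equation}\label{eq:round}
(1-\delta)\,G(k_{j-1},k_j-m)\le\theta W_j+\ln V_j\le\theta W_j+L+e^{-L}V_j .
\end{equation}

\emph{All rounds.} If $v_h$ is opened, then $k_r=h$. The levels in $(k_0,h]$ that occur in none of the inequalities \eqref{eq:round} then form at most $r$ intervals of at most $m$ levels each. Cut $(k_0,h]$ into $O(rL)$ fixed blocks of $m$ consecutive levels, the last one possibly shorter. Let $B_1,B_2,\dots$ be the sums of the $G_i$ over these blocks. Each has second moment $O(1)$. The omitted levels lie in at most $2r$ blocks, so by the Cauchy--Schwarz inequality they contribute at most
\[
\Big(2r\sum_iB_i^2\Big)^{1/2}=O_P(r\sqrt L).
\]
Now sum \eqref{eq:round} over the rounds and use \eqref{eq:V}. On the event that $\mathcal E$ holds and $v_h$ is opened,
\[
(1-\delta)\,G(k_0,h)\le\theta t+rL+O_P(r)+O_P(r\sqrt L)=(2+o_P(1))\,rL .
\]
By \eqref{eq:need}, this event has probability $o(1)$.
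\end{proof}

\subsubsection{Upper bound}

\begin{proposition}\label{prop:up}
Assume \eqref{eq:regime} and fix $0<y'<y$. If $\delta$ is a small enough constant, then
\[
\PP_n\big(\text{the hybrid algorithm does not finish, and }H\le\sqrt{2y'n}/\sigma\big)\to0 .
\]
\end{proposition}

\begin{proof}
Put $h=\sqrt{2y'n}/\sigma$ and $\theta=L/W$, and let $\ell$ be as in Lemma~\ref{lem:dfs}. The budget $W$ is of order $n/(r^2L)$. So $\sqrt{\theta n}$ is of order $rL$ and $\theta\to0$. The group size is $m=\lceil\theta^{-1/2}\rceil$, and
\[
r\ell\sim\frac{1-\delta}{\sqrt{1+\delta}}\cdot\frac{\sqrt{2yn}}{\sigma}.
\]
Choose $\delta$ so that $(1-2\delta)r\ell>h$ for large $n$. By passing to subsequences, we may assume that either $r\to\infty$ or $r$ is constant. Put $r'=r-1$ in the first case and $r'=r$ in the second. We examine the algorithm at the end of the depth-first searches of round $r'$.

\emph{Few nodes remain.} Call a round \emph{regular} if it starts with at most $L\sqrt n$ frontier nodes. By Lemma~\ref{lem:spine}(d), all rounds are regular with $\PP_n$-probability $1-o(1)$. A regular round has $O(rL^2)$ groups, and so each group gets at least $ce^L/L^2$ processors.

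Run the algorithm on Kesten's tree. Say that a round \emph{fails} if it is regular and the depth of the spine node in the frontier increases by less than $\ell$. Condition on the history at the start of a round and on the position of the spine in the frontier. These data determine which earlier rounds failed. Apply Lemmas~\ref{lem:spine}(a) and~\ref{lem:dfs} to the group that contains the spine. The position of the spine within this group is irrelevant, because RandomDFS shuffles it. Given the forest, the processors are independent. So the conditional probability of failure is at most
\[
e^{-cL}+\exp\big(-c\,e^{\delta L/2}/L^2\big)\le e^{-c_1L}
\]
for some constant $c_1>0$. Hence at least $\delta r$ rounds fail with probability at most $2^re^{-c_1\delta rL}\le e^{-crL}$.

Let $A$ be the event that the first $r'$ rounds are regular and that afterwards every frontier node has depth at most $h$. If these rounds are regular and fewer than $\delta r$ of them fail, the spine node in the frontier has depth at least $(r'-\delta r)\ell>h$. Therefore $\hP(A)\le e^{-crL}$. Lemma~\ref{lem:spine}(c), with $b=n/(rL)^5$, now gives
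\[
\PP_n(H\le h,\text{ and more than $b$ nodes are unopened})\le o(1)+C(rL)^{15/2}e^{-crL}\to0 .
\]
From now on we may assume that all rounds are regular and that at most $b$ nodes remain.

\emph{The case $r\to\infty$.} One round is left. Each group has a processor, and $b\le W$. So this round opens all the remaining nodes.

\emph{The case of constant $r$.} Given the history and their sizes, the subtrees at the frontier are independent conditioned Galton--Watson trees. By (F3), the sum of the squares of their numbers of generations has conditional mean at most $Cb$. With probability $1-o(1)$, each of them thus has at most $L^{1/4}\sqrt b\le\sqrt n/L^{9/4}$ generations. Each of their roots lies in the stack of some processor, because it was pushed during round $r$ and never opened.

For a given processor, the first $r-1$ rounds followed by the work of this processor alone form a search. The frontier of this search contains the queue of the processor. By Lemma~\ref{lem:spine}(d), the probability that some queue ever has more than $L\sqrt n$ nodes is at most $Cre^Le^{-cL^2}=o(1)$. Outside this event, each breadth-first search spends at most $L\sqrt n$ steps on a generation. All the remaining nodes are then opened within $n/L^{5/4}$ steps. This is less than $\lfloor\delta W\rfloor$ for large $n$, since $W$ is of order $n/L$.
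\end{proof}

The two propositions give our main result.

\begin{theorem}\label{th:main}
Let $\xi$ be critical, with positive variance and an exponential moment. Let $p=p(n)$ and $r=r(n)\ge1$ satisfy $p/r\to\infty$ and $r\ln(p/r)=o(\sqrt n)$. Fix $y>0$, and let
\[
t\sim y\,(\sqrt2-1)^2\,\zeta(1/2)^2\,\frac{n}{r\ln(p/r)} .
\]
Then the supremum, over all algorithms with $p$ processors and $r$ rounds, of the $\PP_n$-probability of finishing within $t$ steps converges to
\[
\Theta(y)=\sum_{k\in\mathbb Z}(1-2k^2y)\,e^{-k^2y}.
\]
The hybrid algorithm comes arbitrarily close to this limit when $\delta$ is small.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:low} and (F2), the upper limit is at most $\Theta(y')$ for every $y'>y$. By Proposition~\ref{prop:up} and (F2), the lower limit is at least $\Theta(y')$ for every $y'<y$. Finally, $\Theta$ is continuous.
\end{proof}

\subsection{Time complexity when a barrier has a cost}\label{sec:cost}

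Suppose now that the number of barriers is unrestricted, but that each of them halts all processors for $\lambda=\lambda(n)$ steps. In the range below, it is optimal to spend half of the time in barriers.

\begin{theorem}\label{th:cost}
Let $\xi$ be as in Theorem~\ref{th:main}, and put $L_0=\ln(p\sqrt{\lambda/n})$. Assume that $L_0\to\infty$, $L_0=o(\lambda)$ and $\lambda L_0=o(n)$. For fixed $y>0$, the best $\PP_n$-probability of finishing by time $t^*=2\eta\sqrt{y\lambda n/L_0}$, barriers included, converges to $\Theta(y)$.
\end{theorem}

\begin{proof}
We have $t^*/\lambda\to\infty$. If $r$ is of order $t^*/\lambda$, then $\ln(p/r)\sim L_0$ and $r\ln(p/r)=o(\sqrt n)$. For $r=\lfloor t^*/(2\lambda)\rfloor$ and $t=\lfloor t^*/2\rfloor$ we have $rt\sim y\eta^2n/L_0$. So the lower limit is at least $\Theta(y)$, by Theorem~\ref{th:main}.

Conversely, fix an integer $K$. In a run that meets the deadline, the time spent in barriers lies between $(i-1)t^*/K$ and $it^*/K$ for some $1\le i\le K$. This run uses at most $r_i=\lfloor it^*/(K\lambda)\rfloor+1$ rounds and at most $t_i=\lfloor(K-i+1)t^*/K\rfloor$ other steps. The pair $(r_i,t_i)$ satisfies \eqref{eq:regime} with $y$ replaced by
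\[
4i(K-i+1)\,y/K^2\le(1+1/K)^2y .
\]
For each $i$, apply Proposition~\ref{prop:low} to the algorithm interrupted when it would exceed one of these two budgets. By a union bound and (F2), the upper limit is at most $\Theta((1+1/K)^2y)$. Let $K\to\infty$.
\end{proof}

\subsection{Speed-up for all numbers of processors and rounds}

Let $S$ be a function of $n$ and of the resources. We say that \emph{the optimal speed-up is of order $S$} if, for every $\varepsilon>0$, there are $K$ and $n_0$, depending only on $\xi$ and $\varepsilon$, such that for all $n\ge n_0$ and all values of the resources:
\begin{itemize}
\item some algorithm finishes within $Kn/S$ steps with $\PP_n$-probability at least $1-\varepsilon$;
\item no algorithm finishes within $n/(KS)$ steps with $\PP_n$-probability more than $\varepsilon$.
\end{itemize}
Equivalently, for every sequence of resources and every $\omega=\omega(n)\to\infty$, the best probability of finishing tends to $1$ at time $\omega n/S$ and to $0$ at time $n/(\omega S)$. In this form we may freely pass to subsequences.

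\begin{theorem}\label{th:rounds}
Let $\xi$ be as in Theorem~\ref{th:main}. With $p\ge1$ processors and $r\ge1$ rounds, the optimal speed-up is of order
\[
S=\min\{\sqrt n,\ r\ln(1+p/r)\}.
\]
\end{theorem}

\begin{proof}
Consider first the time $n/(\omega S)$. If $S\ge c\sqrt n$ or $S\ge cp$, we conclude by (F2) and the bound $\max(n/p,H)$ on the running time. So we may assume that $S=o(\sqrt n)$ and $S=o(p)$. Then $p/r\to\infty$ and $S\sim r\ln(p/r)$, and Theorem~\ref{th:main} applies with $y$ arbitrarily small.

Consider now the time $\omega n/S$. If $\omega\ge S$, one processor suffices. Otherwise $B=S/\sqrt\omega\to\infty$, and we use only part of the resources. Put
\[
L'=\min\big\{B,\ \max\{\ln(p/r),\tfrac14\ln\omega\}\big\},\qquad
r'=\lceil B/L'\rceil,\qquad p'=\lfloor r'e^{L'}\rfloor .
\]
Then $\ln(p'/r')\sim L'\to\infty$ and $B\le r'L'\le2B=o(\sqrt n)$.

We check that $r'\le r$ and $p'\le p$ for large $n$. If $L'=B$, then $r'=1$. Otherwise $\ln(1+p/r)\le2L'$, so $B/L'\le2r/\sqrt\omega\le r$. In both cases $r'\le r$. If $L'\le\ln(p/r)$, this gives $p'\le p$. Otherwise $L'\le\frac14\ln\omega$, and $p'\le2B\omega^{1/4}\le S\le p$.

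Finally, $\omega n/S\ge\sqrt\omega\,n/(r'L')$. So Theorem~\ref{th:main} applies to $p'$ and $r'$ with $y$ arbitrarily large.
\end{proof}

\subsection{Number of messages and lifetime of the threads}

A barrier involves all processors at once. One might hope to save much by sending messages only where and when they are needed. For $p\le\sqrt n$, Theorem~\ref{th:rounds} gives a linear speed-up with $p$ rounds, that is, with order $p^2$ messages. For large $p$, this order cannot be improved.

\begin{theorem}\label{th:msg}
Let $\xi$ be as in Theorem~\ref{th:main}. With $p\ge1$ processors and at most $M\ge0$ messages, the optimal speed-up is of order
\[
S=\min\{\sqrt n,\ p,\ \sqrt M+\ln(1+p)\}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:rounds} with one round gives a speed-up of order $\min\{\sqrt n,\ln(1+p)\}$ with no message. With $s=\min\{p,\max(1,\lfloor\sqrt{M/2}\rfloor)\}$ processors and $s$ rounds, it gives a speed-up of order $\min\{\sqrt n,s\}$. A barrier among $s$ processors can be carried out with $2s$ point-to-point messages, so this uses at most $2s(s-1)\le M$ messages. The better of these two algorithms has a speed-up of order $S$.

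For the converse, let $t=o(n/S)$. As before, the cases $S\ge c\sqrt n$ and $S\ge cp$ are immediate. So we may assume that
\begin{equation}\label{eq:small}
Mt^2=o(n^2),\qquad t\ln(1+p)=o(n).
\end{equation}
Fix $a>0$, put $h=\lfloor a\sqrt n\rfloor$, and run the algorithm for $t$ steps on Kesten's tree. We show that $v_h$ is opened with probability $o(1)$. Since $a$ is arbitrary, the theorem then follows from Lemma~\ref{lem:spine}(e) and (F2). We may assume $t\ge h$, and we put $\alpha=h/(4t)$.

Consider the search that first opens all nodes of depth less than $k_0=\lceil h/4\rceil$ and then follows the algorithm. Let $k(s)$ be the depth of the spine node in its frontier after $s$ steps of the algorithm. Fix $\beta>0$. By Lemma~\ref{lem:spine}(b), the frontier keeps at least $\beta\sqrt n$ nodes, except with probability $O(\beta)$.

Say that a \emph{task} starts on each processor at time $0$, and on the receiver of each message when it arrives. Let task $i$ start at time $t_i$. Imagine that its processor continues without receiving anything else. This defines a search of the Kesten forest at the frontier of time $t_i$. Let $X_i(d)$ be as in Lemma~\ref{lem:rough} for this search, and put $E_i=\sup_{d\ge1}(X_i(d)-\alpha d)_+$.

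If $k(s)>k_0$, then $v_{k(s)-1}$ was first opened by a task $i$ with $t_i<s$. This task must itself have opened all of $v_{k(t_i)},\dots,v_{k(s)-1}$. Hence $k(s)\le k(t_i)+X_i(s-t_i)$. Apply this with $s=t$, then with $s=t_i$, and so on. The tasks met in this way are distinct, and their time intervals are disjoint. We obtain
\begin{equation}\label{eq:chain}
k(t)\le k_0+\alpha t+\max_{i\text{ initial}}X_i(t)+\sum_{i\text{ not initial}}E_i .
\end{equation}
In the following estimates we count only tasks that start with at least $\beta\sqrt n$ frontier nodes. Lemma~\ref{lem:rough} with $\ell=\lfloor h/8\rfloor$, Markov's inequality and \eqref{eq:small} give
\[
\hP\Big(\max_{i\text{ initial}}X_i(t)>h/4\Big)\le C\,p\,\frac{t}{\beta n}\,e^{-cn/t}\to0 .
\]
For the other tasks, group the values of $d$ into the intervals $(2^{j-1},2^j]$. By Lemma~\ref{lem:rough},
\[
\hE E_i\le\sum_{j\ge0}\hE\big(X_i(2^j)-\lfloor\alpha2^{j-1}\rfloor\big)_+
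\le\frac{C}{\beta\sqrt n}\sum_{j\ge0}2^je^{-c\alpha^22^j}
\le\frac{C}{\beta\alpha^2\sqrt n}.
\]
There are at most $M$ such tasks. So the sum in \eqref{eq:chain} has mean $O(Mt^2n^{-3/2})=o(\sqrt n)$. It follows that $k(t)<h$ with probability at least $1-O(\beta)-o(1)$. Let $\beta\to0$.
\end{proof}

This settles the question of granularity. Consider a program that creates at most $N$ threads, each of which receives information only when it is created. The threads of~\cite{BCD} are of this kind. Such a program is an algorithm with $N$ processors and $N$ messages. By Theorem~\ref{th:msg}, it needs a time of order at least $n/\sqrt N$. In other words, if there are at least $\gamma$ nodes per thread on average, the running time is at least of order $\sqrt{\gamma n}$. No spawning rule can combine a time $O(\sqrt n)$ with a mean number of nodes per thread that tends to infinity.

\section{Implementation details}\label{sec:impl}

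Our results are asymptotic, and we have not run experiments. We only indicate what the algorithms require.

\subsection{Random number generation}

Two processors that open the same node must find the same children. This is automatic in a deterministic backtrack search. In a simulation, each node can carry a seed, from which its offspring and the seeds of its children are derived, as in~\cite{UTS,LSS}. The bits used to shuffle children must come from a separate generator, private to each processor. A program that opens each node only once may instead draw the offspring from one generator per thread, as in~\cite{BCD}. With ideal random bits the law of its execution is the same, so the lower bounds apply to it as well.

\subsection{Memory management}

Only the frontier has to be kept from one round to the next. By Lemma~\ref{lem:spine}(d), its largest size is $O_P(\sqrt n)$. Within a round, a processor reads its group and writes only to its own memory, so no lock is needed. Duplicate nodes are merged at the barrier. The cost of this merge is not counted in Theorems~\ref{th:main}, \ref{th:rounds} and~\ref{th:msg}. In Theorem~\ref{th:cost}, it has to be included in $\lambda$.

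\begin{thebibliography}{99}

\bibitem{ADJ} L.~Addario-Berry, L.~Devroye, and S.~Janson. Sub-Gaussian tail bounds for the width and height of conditioned Galton--Watson trees. \emph{Ann. Probab.}, 41:1072--1087, 2013. arXiv:1011.4121.

\bibitem{Ald} D.~Aldous. The continuum random tree III. \emph{Ann. Probab.}, 21:248--289, 1993.

\bibitem{AD} D.~Avis and L.~Devroye. An analysis of budgeted parallel search on conditional Galton--Watson trees. arXiv:1703.10731, 2017.

\bibitem{BL} R.~D. Blumofe and C.~E. Leiserson. Scheduling multithreaded computations by work stealing. \emph{J. ACM}, 46:720--748, 1999.

\bibitem{BCD} O.~Bodini, C.~Coti, and J.~David. Parallel Galton Watson process. arXiv:1606.06629, 2016.

\bibitem{CM} R.~Cosson and L.~Massouli\'e. Polylogarithmic collective tree exploration. arXiv:2609.26789, 2026.

\bibitem{Dev} L.~Devroye. Simulating size-constrained Galton--Watson trees. \emph{SIAM J. Comput.}, 41:1--11, 2012.

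\bibitem{DEPP} M.~B. Dwyer, S.~Elbaum, S.~Person, and R.~Purandare. Parallel randomized state-space search. In \emph{Proc. ICSE}, 2007.

\bibitem{FO} P.~Flajolet and A.~Odlyzko. The average height of binary trees and other simple trees. \emph{J. Comput. System Sci.}, 25:171--213, 1982.

\bibitem{FGKP} P.~Fraigniaud, L.~G\k{a}sieniec, D.~R. Kowalski, and A.~Pelc. Collective tree exploration. \emph{Networks}, 48:166--177, 2006.

\bibitem{FKR} P.~Fraigniaud, A.~Korman, and Y.~Rodeh. Parallel exhaustive search without coordination. In \emph{Proc. STOC}, 2016.

\bibitem{HJG} G.~J. Holzmann, R.~Joshi, and A.~Groce. Swarm verification techniques. \emph{IEEE Trans. Software Eng.}, 37:845--857, 2011.

\bibitem{KZ} R.~M. Karp and Y.~Zhang. Randomized parallel algorithms for backtrack search and branch-and-bound computation. \emph{J. ACM}, 40:765--789, 1993.

\bibitem{Kes} H.~Kesten. Subdiffusive behavior of random walk on a random cluster. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 22:425--487, 1986.

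\bibitem{LSS} C.~E. Leiserson, T.~B. Schardl, and J.~Sukha. Deterministic parallel random-number generation for dynamic-multithreading platforms. In \emph{Proc. PPoPP}, 2012.

\bibitem{LPP} R.~Lyons, R.~Pemantle, and Y.~Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.}, 23:1125--1138, 1995.

\bibitem{MM} J.-F. Marckert and A.~Mokkadem. The depth first processes of Galton--Watson trees converge to the same Brownian excursion. \emph{Ann. Probab.}, 31:1655--1678, 2003.

\bibitem{UTS} S.~Olivier, J.~Huan, J.~Liu, J.~Prins, J.~Dinan, P.~Sadayappan, and C.-W. Tseng. UTS: an unbalanced tree search benchmark. In \emph{Proc. LCPC}, 2006.

\bibitem{PPSV} A.~Pietracaprina, G.~Pucci, F.~Silvestri, and F.~Vandin. Space-efficient parallel algorithms for combinatorial search problems. arXiv:1306.2552, 2013.

\bibitem{Web} R.~Weber. On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.}, 2:1024--1033, 1992.

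\bibitem{WK} I.-C. Wu and H.~T. Kung. Communication complexity for parallel divide-and-conquer. In \emph{Proc. FOCS}, 1991.

\end{thebibliography}

\end{document}
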